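# Comparing Product Streams Using Hamming Norms (The Price of Cancellation in One Pass)

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Hamming norm of the difference of two data streams counts the items on which they disagree. When items arrive one at a time, it costs hardly more to estimate than the number of distinct items. We show that this changes when a stream consists of $k$-fold Cartesian products over $\{1,\dots,n\}$, read one factor at a time, as the input to a join is. For fixed $k$, fixed accuracy and polynomially long streams, we determine the one-pass space needed: it is $\log^k n$ bits, up to powers of $\log\log n$. For $k\ge\log n$ and streams of $n^{O(k)}$ products, $n^{\Omega(1)}$ bits are needed, even to approximate within a small power of $n$. On the same streams, distinct counts and Euclidean distance take space polynomial in $k$ and $\log n$. Our lower bounds hold for arbitrary randomized one-pass algorithms, and for every $l_p$ distance with fixed $0\le p<2$.

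**Index Terms**—Data stream analysis, Hamming norm, joins, tensor sketches, space lower bounds.

## 1 Introduction

Many data streams describe their items in bulk. A join pairs every tuple from one list with every tuple from another. A network rule covers all combinations of some sources, destinations and ports. The state of such a stream is a vector indexed by $k$-tuples from $[n]=\{1,\dots,n\}$, and each update adds a Cartesian product to it. Even one factor of the product may be too long to store.

Cormode, Datar, Indyk and Muthukrishnan [8] proposed comparing streams with state vectors $a$ and $b$ through the *Hamming norm* $|a-b|_H$, the number of coordinates where they differ. Their $l_0$ sketch showed that the cancellation in $a-b$ is no obstacle to working in small space. We ask whether this remains true for products. There are two reasons to expect that it does. Without cancellation, the Hamming norm can be estimated in space polynomial in $k$ and $\log n$. With cancellation, the same is true of the Euclidean norm (see Section 3).

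The answer is no. Write $F_p(x)=\sum_i|x_i|^p$ with $0^0=0$, so that $F_0$ is the Hamming norm. Our results are as follows.

1. **A lower bound for all one-pass algorithms** (Theorem 2). Fix $0\le p<2$, let $k\le\log n$, and put $\lambda=(\log n)/k$. Suppose that $s$ bits suffice to approximate $F_p(a-b)$ within a factor $D$ on streams of $n^{O(k)}$ products. Then
$$D\,s\ \ge\ \Big(\frac{c_p\,\lambda}{\log 2\lambda}\Big)^k .$$
This holds even if $a$ receives only insertions and $b$ is handed over in full at the end.

2. **A nearly matching sketch** (Theorem 1). For fixed $k$, fixed accuracy and polynomially bounded entries, a linear sketch estimates the Hamming norm in $\log^k n\,(\log\log n)^{O(k)}$ bits. One more factor of $\log n$ suffices for $0<p\le1$.

3. **A limit on tensor sketching** (Corollary 2). For fixed $p<2$, a sketch of bounded precision that first compresses each factor separately cannot have both its size and its approximation factor polynomial in $k$ and $\log n$. For $p=2$ such a sketch is known [1].

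We give applications in Section 2 and earlier work in Section 3. Section 4 fixes the model. The sketch is in Section 5, the lower bound is in Section 6, and Section 7 concludes.

## 2 Motivating Product Streams

### 2.1 Auditing Joins

Take relations $R_1(t,i_1),\dots,R_k(t,i_k)$, merged in order of the key $t$. Join them on $t$, group by $(i_1,\dots,i_k)$, and count. Each key adds one Cartesian product to the table of counts. Given two versions of the database, an auditor wants the number of groups whose counts have changed. This is the Hamming norm of a difference of product streams. For $k=2$, it is the number of entries in which two matrix products differ.

### 2.2 Sketching Tensors

In numerical work, a tensor is often a sum of rank-one terms, and a sketch is useful only if it can be computed from the factors. Euclidean sketches of this kind are a standard tool. Sketches for $l_1$ or $l_0$ would be less sensitive to outliers. Our bounds show how large these must be.

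## 3 Prior Work

### 3.1 Sketches for Norms and Tensors

The sketch of [8] uses Indyk's stable distributions [12] with an exponent near zero. Kane, Nelson and Woodruff [14] reduced the space to $O(\log n\log\log n)$ bits, for fixed accuracy and polynomial entries. This is the case $k=1$.

For $F_2$, the recursive tensor sketch of Ahle et al. [1] compresses each factor separately and uses $\mathrm{poly}(k/\epsilon)$ counters. For $F_1$, sketches of products were developed for independence testing [13], [7]. Li, Woodruff and Yasuda [16] obtained size $2^{O(k^2)}(\epsilon^{-1}\log n)^{O(k)}$. They also gave a lower bound for Kronecker sketches that are required to be embeddings into $l_1$. Swartworth and Woodruff [18] gave fast $l_0$ samplers for products with two or three factors. We know of no earlier space lower bound that grows exponentially with $k$ and allows an arbitrary estimator.

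Our sketch applies precision sampling [4] once per factor. The idea of sketching a sum of norms from sketches of its terms appears in [2]. The point of our analysis is that each factor costs only one $\log n$.

### 3.2 Counting Without Cancellation

Meel, Vinodchandran and Chakraborty [17] estimate the size of a union of $m$ sets by keeping $\mathrm{poly}(1/\epsilon,\log m)$ sample points. From each set they need its size, that many uniform samples, and membership tests for the stored points. For a Cartesian product, one scan of the factors supplies all three, by counting, reservoir sampling and one flag per stored point. So for insertion-only streams of $n^{O(k)}$ Cartesian products, $|a|_H$, $|b|_H$ and $|a+b|_H$ can all be estimated in $\mathrm{poly}(k,\log n,1/\epsilon)$ bits.

### 3.3 Lower Bounds

The closest result is due to Dell, Lapinskas and Meeks [9]. They show that, for constant $k$, estimating the size of a subset of $[n]^k$ takes $\log^{\Theta(k)}n$ tests of whether it meets a given product set. From them we take the idea of hiding a product with random side lengths in sparse noise. Their bound allows adaptive queries, but only of this one kind.

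Reductions from streaming algorithms to linear sketches are given in [15] and [11]. The second uses random masks and Fourier analysis, as we do. Such a reduction is not enough here, because a small linear sketch for the Hamming norm exists. We must also show that the resulting linear form can be evaluated on a product in small space. Our use of Hellinger distance follows [6], and the passage from it to Hilbert space follows [3], [5]. The maximal subsets in Lemma 6 are an approximate form of the dissociated sets of additive combinatorics.

## 4 Preliminaries

### 4.1 Product Stream Model

Throughout, $n\ge16$, $I=[n]^k$ and $N=n^k$, and $\log$ has base two. A *product* $u_1\otimes\cdots\otimes u_k$, with $u_j\in\mathbb Z^n$, has entry $\prod_j u_j(i_j)$ at $(i_1,\dots,i_k)$. A *product stream* is a sequence of products, each given by its factors in order. Its state vector is the sum of the products. In a *set stream*, every factor is a 0/1 vector, listed as a set.

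**Example.** Let one stream be $\{1,2\}\times\{1,3\}$ followed by $\{2\}\times\{3,4\}$, and let the other be $\{2\}\times\{1,3,4\}$. They differ at $(1,1)$, $(1,3)$ and $(2,3)$, so $|a-b|_H=3$.

Our sketch allows each factor to arrive as an unordered list of signed increments. Our lower bound allows much more to the algorithm. It may see a whole factor at once, know its position in the stream, use unlimited time, and consult a free random string $\omega$. We charge only for the $s\ge1$ bits carried from one factor to the next. A *$D$-approximation* of $F$ is a number in $[F,DF]$.

### 4.2 Entropy and Characters

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(z)=e^{2\pi\sqrt{-1}\,z}$, and let $\|z\|$ be the distance from $z$ to the nearest integer. For $1\le\alpha\le2$, the quantity $\|y\|_\alpha=(\sum_c\|y_c\|^\alpha)^{1/\alpha}$ obeys the triangle inequality on vectors over $\mathbb T$. Also
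$$4\|z\|\le|e(z)-1|,\qquad 1-\cos2\pi z\le20\|z\|^\alpha. \tag{1}$$
For independent uniform signs $\varepsilon_i$, real $x_i$ and $0<r\le2$,
$$\mathbb E\Big|\sum\varepsilon_ix_i\Big|^r\le\Big(\sum x_i^2\Big)^{r/2}\le\sum|x_i|^r. \tag{2}$$

Entropy $\mathsf H$ and mutual information $\mathsf I$ are measured in nats; see [10] for their basic properties. For distributions $P,P'$, put $\mathrm{hel}^2(P,P')=1-\sum_y\sqrt{P(y)P'(y)}$. This does not increase when the same random map is applied to both distributions. It is related to total variation distance and relative entropy by $\mathrm{TV}^2/2\le\mathrm{hel}^2\le\mathrm{KL}/2$.

A *character* of $G=(\mathbb Z/q\mathbb Z)^I$ is a vector $\theta\in(q^{-1}\mathbb Z/\mathbb Z)^I$. It acts by $\langle\theta,y\rangle=\sum_i\theta_iy_i\in\mathbb T$. If $W\in G$ has law $P$, its *spectrum* is
$$\mu(\theta)=\frac1{|G|}\Big|\sum_y\sqrt{P(y)}\;e(\langle\theta,y\rangle)\Big|^2.$$
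By Parseval's identity, $\mu$ is a probability distribution, and for every fixed $w$,
$$\mathrm{hel}^2(W,W+w)=\mathbb E_{\theta\sim\mu}\big[1-\cos2\pi\langle\theta,w\rangle\big]. \tag{3}$$

**Lemma 1.** *Let $U,V\in G$ be independent, let $\mu$ be the spectrum of $W=U+V$, and let $\varphi_U(\theta)=\mathbb E\,e(\langle\theta,U\rangle)$. Then*
$$\mathbb E_{\theta\sim\mu}\big[1-|\varphi_U(\theta)|^2\big]\le\mathsf I(U;W).$$

**Proof.** Let $u,u'$ be independent draws of $U$. By (3), the left side equals $\mathbb E_{u,u'}\mathrm{hel}^2(W+u,W+u')$. This is at most $\mathbb E_{u,u'}\mathrm{hel}^2(V+u,V+u')$. Let $f_u$ and $f$ be the square roots of the laws of $V+u$ and $W$. The last expectation is
$$\tfrac12\mathbb E|f_u-f_{u'}|_2^2=\mathbb E|f_u-\mathbb Ef_u|_2^2\le\mathbb E|f_u-f|_2^2\le\mathbb E_u\mathrm{KL}(V+u\,\|\,W)=\mathsf I(U;W).\qquad\square$$

## 5 Our Hamming Norm Computation

In this section $0\le p\le1$, so $F=F_p$ obeys the triangle inequality. The fast version of the $l_0$ sketch in [8] multiplies each item by a large negative power of a uniform number. This spreads the items over many orders of magnitude. We give each range of magnitudes its own counter.

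### 5.1 Handling One Factor

Let $0<\eta\le1/10$. Choose the following parameters:

- $K$ is the least even integer at least $1600/\eta^2$, and $\gamma=\eta^2/(100K)$;
- $Q$ is the least power of two at least $200K^2/\gamma^2$;
- $P$ is a prime between $100nKQ$ and $200nKQ$.

Split each integer interval $[2^l,2^{l+1})$ with $Q\le2^l\le P$ into $Q$ equal *cells*. A cell $C$ with left endpoint $x_C$ has $|C|\le x_C/Q$. There are $O(\eta^{-12}\log(n/\eta))$ cells.

Give each index $i\in[n]$ exactly $K$ copies. Assign the copies pairwise independent uniform values in $[P]$. For integer vectors $y_1,\dots,y_n$, let $y_C$ be the sum of the $y_i$ over all copies whose value lies in $C$. The *score* of $C$ is $(P/x_C)F(y_C)$. The *estimate* is half of the $(K/2)$th largest score.

**Lemma 2.** *Let $W=\sum_iF(y_i)$. With probability at least $0.9$, the estimate is in $(1\pm3\eta)W$.*

**Proof.** The case $W=0$ is clear. For a copy $g$ of $i$ with value $U_g$, put $w_g=F(y_i)$, so that $\sum_gw_g=KW$. Put $z_g=w_gP/x_C$ if $U_g\in C$, and $z_g=0$ if $U_g<Q$. Then $\Pr[z_g>t]\le2w_g/t$ for $t>0$. Call $g$ *large* if $z_g>\gamma W$, and *small* otherwise. We need four events.

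First, every copy lands in a cell. This fails with probability at most $nKQ/P\le0.01$.

Second, no cell holds two large copies. Given the cell of $g$, another copy $g'$ is in that cell and large with probability at most $w_{g'}/(Q\gamma W)$. Summing over pairs bounds the failure probability by $2K^2/(\gamma^2Q)\le0.01$.

Third, in every cell the sum $S_C$ of $z_g$ over small copies is at most $2\eta W$. Here $\mathbb ES_C\le KW/Q\le\eta W$. By pairwise independence,
$$\sum_C\operatorname{Var}S_C\le\sum_g\int_0^{\gamma W}2t\Pr[z_g>t]\,dt\le4\gamma KW^2.$$
Chebyshev's inequality, summed over the cells, bounds the failure probability by $4\gamma K/\eta^2=0.04$.

Fourth, the $(K/2)$th largest of the numbers $w_gP/U_g$ is in $2(1\pm\eta)W$. For $t\ge W$, the count of these numbers that reach $t$ has mean within $0.01$ of $KW/t$, and variance at most $K$. At each of $t=2(1\pm\eta)W$, failure requires a deviation of at least $\eta K/4$. So the failure probability is at most $32/(\eta^2K)\le0.02$.

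Suppose all four events hold. Each $z_g$ is within a factor $1+1/Q$ of $w_gP/U_g$, and the $K/2$ copies with greatest $z_g$ are large. By the triangle inequality, the score of each cell is within $2\eta W$ of the $z_g$ of its large copy, or of zero if it has none. Order statistics therefore move by at most $2\eta W$, which gives the claim. $\square$

### 5.2 Computation in the Streaming Model

**Theorem 1.** *Let $0\le p\le1$ and $0<\epsilon<1$. Suppose the final state vector $x$ of a product stream has entries of magnitude at most $M$. A linear sketch, maintained in one pass, estimates $F_p(x)$ within $1\pm\epsilon$ with probability at least $2/3$. Including its random bits, it occupies*
$$\big((2k/\epsilon)^{O(1)}\log n\,\log\log n\big)^k\cdot w$$
*bits, where $w=\log\log(nM)$ if $p=0$, and $w=\log(nM)$ otherwise.*

**Proof.** Take $\eta=\epsilon/(10k)$. The cell sums are a linear function of $(y_1,\dots,y_n)$, given by a matrix with entries in $\{0,\dots,K\}$. Stack $R$ independent copies into a matrix $S$ with $\ell$ rows, and take the median of the $R$ estimates. By Hoeffding's inequality, it fails with probability at most $e^{-R/4}$. Some $R=O(k\log(2k\epsilon^{-1}\log n))$ gives $\ell^ke^{-R/4}\le0.1$. Then $\ell\le(2k/\epsilon)^{O(1)}\log n\log\log n$.

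Choose $S_1,\dots,S_k$ independently in this way, and keep
$$sk(x)=(S_1\otimes\cdots\otimes S_k)\,x.$$
While a product arrives, accumulate the vectors $S_ju_j$. When it ends, add their tensor product to the sketch.

Let $x[c_1,\dots,c_j]$ be the tensor obtained by applying row $c_i$ of $S_i$ to the $i$th index of $x$, for each $i\le j$. It is independent of $S_{j+1}$. Its $F$-value is the sum of the $F$-values of its $n$ slices along the next index. Apply Lemma 2 to each of these at most $\ell^k$ tensors with $j<k$. With probability at least $0.9$, every one of them is estimated within $1\pm3\eta$ from the exact values $F(x[c_1,\dots,c_j,c])$.

For $j=k$ these exact values are read from the sketch. The estimation rule is monotone and positively homogeneous. So working back from $j=k$ to $j=0$ gives $F(x)$ within $(1\pm3\eta)^k$, and hence within $1\pm\epsilon$.

The final counters have magnitude at most $A=M(nK)^k$. For $p>0$, work modulo $2A+1$. For $p=0$, we only need to know which counters vanish. Work modulo a prime drawn from the first $\lceil10\ell^k\log A\rceil$ primes. It divides some nonzero counter with probability at most $0.1$, and it has $O(k\log\ell+\log\log A)$ bits. The hash functions take $O(kR\log P)$ bits. Adding these costs gives the bound. $\square$

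Since $sk(a\pm b)=sk(a)\pm sk(b)$, two streams can be sketched separately, with the same random bits, and compared afterwards.

## 6 A Lower Bound for Comparing Streams

**Theorem 2.** *There is an absolute constant $C$, and for each $0\le p<2$ a constant $c_p>0$, with the following property. Let $1\le k\le\log n$, $\lambda=(\log n)/k$ and $D\ge1$. An $s$-bit algorithm makes one pass over a set stream of at most $N^C$ products, with state vector $a$. It is then given $b\in\{0,\dots,N^C\}^I$. Suppose that for every such input it outputs a $D$-approximation of $F_p(a-b)$ with probability at least $2/3$. Then*
$$D\,s\ge\Big(\frac{c_p\,\lambda}{\log2\lambda}\Big)^k.$$

We first turn the algorithm into a random character for each possible size of $a-b$. These characters have small total mass (Lemma 3), they detect products of the corresponding size (Lemma 4), and their slices satisfy short linear relations (Lemma 5). We then show that a character with such relations must spend separate mass on every choice of side lengths (Lemma 6).

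### 6.1 The Hard Streams

We may assume $s\le\lambda^k$, since otherwise there is nothing to prove. Define
$$\alpha=1+\frac p2,\qquad\beta=\frac1\alpha-\frac12,\qquad\kappa=\frac1{1-2^{p-\alpha}}.$$
Thus $p<\alpha<2$, $\alpha\ge1$ and $0<\beta\le1/2$. Further, put
$$d=2^ks+2,\qquad\Delta=256k\Big(\frac{\sqrt2\,d\log n}{1-2^{-\beta}}\Big)^{1/\beta},\qquad B=\Big\lfloor\frac{\log(n/4)}{\log\Delta}\Big\rfloor.$$
Note that $\Delta\ge600k$ and $\Delta\ge\log n\ge B$. We will prove
$$B^k\le1280\cdot12^k\,(3200\,\kappa Ds+2). \tag{4}$$
This is immediate if $B=0$ or $\Delta^k<200\kappa D$, so assume neither holds.

**Planted products.** Put $\rho_l=\Delta^l/n$ for $l\in[B]$. Then $\rho_l\le1/4$ and $\sum_l\rho_l^{-1}\le n$. A *vector of scale $l$* is $u^+-u^-$, where all $2n$ entries of $u^+$ and $u^-$ are independent Bernoulli$(\rho_l)$ variables.

A *profile* is a tuple $h\in[B]^k$, and $|h|=\sum_jh_j$. A *planted product of profile $h$* is $u=u_1\otimes\cdots\otimes u_k$, with independent $u_j$ of scale $h_j$. The support size of $u_j$ is binomial with mean at least $1.5\Delta^{h_j}$. Chebyshev's inequality gives
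$$\Pr\big[\,|u|_H<\Delta^{|h|}\big]\le6k/\Delta\le0.01. \tag{5}$$

**Test products.** A *test product* is drawn by first choosing $j\in[k]$ and $h\in[B]^k$ uniformly. Its factors are then independent:

- for $i<j$, factor $i$ has independent Bernoulli$(\rho_{h_i})$ entries;
- factor $j$ is uniform in $\{0,1\}^n$;
- each later factor is a uniformly random singleton.

**The stream.** Let $T=N^{C_0}$, where $C_0$ is a sufficiently large absolute integer constant, and let $q=400NT$. Choose $A_0$ uniformly from $\{0,\dots,q-1\}^I$. Present it as products of singletons, padded with empty products to length $Nq$. Then present $T$ independent test products. Write $r_t$ for the list of factors of the $t$th one, and $A_t$ for its tensor. The state vector is $a=\sum_{t=0}^TA_t$.

Let $\sigma_t$ be the memory after $A_t$, and let $\tau=(\omega,\sigma_0,\dots,\sigma_T)$. Fixing $\tau$ places a separate condition on each of $A_0,r_1,\dots,r_T$. So these are independent given $\tau$. With $G=(\mathbb Z/q\mathbb Z)^I$,
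$$\mathsf H(A_0\mid\tau)=\mathsf H(A_0\mid\omega,\sigma_0)\ge\ln|G|-s. \tag{6}$$

**Noise.** Let $\xi$ be a symmetric integer variable with $\Pr[|\xi|=2^l]=2^{-l\alpha-2}$ for integers $0\le l\le\log N$, and $\xi=0$ otherwise. This has the truncated tail of an $\alpha$-stable law. We have $\Pr[\xi=0]\ge1/2$ and $\mathbb E|\xi|^p\le\kappa$.

A *jump* is the vector with value $\xi$ at one uniformly random coordinate of $I$, and zero elsewhere. Let $J_1,J_2,\dots$ be independent jumps, and put
$$Z_m=J_1+\dots+J_m,\qquad Y_m=(a+Z_m)\bmod q.$$
Then $|Z_m|_H\le m$. Also $\mathbb EF_p(Z_m)\le\kappa m$, using (2) when $p>0$.

### 6.2 From an Algorithm to a Character

Put
$$\iota_m=\mathsf I(J_m;Y_m\mid\tau)=\mathsf H(Y_m\mid\tau)-\mathsf H(Y_{m-1}\mid\tau).$$
Adding an independent variable cannot decrease entropy, so (6) gives $\sum_m\iota_m\le s$.

For each integer $L$ with $k\le L\le kB$, let $t_L=\Delta^L/(200\kappa D)\ge1$. The intervals $(t_L/2,t_L]$ are disjoint, and each holds at least $t_L/4$ integers. Let $m(L)$ minimize $\iota_m$ on the $L$th interval. Then
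$$\sum_L\Delta^L\iota_{m(L)}\le800\kappa Ds. \tag{7}$$

**Definition 1.** *The character $\theta_L$ is drawn from the spectrum of the conditional law of $Y_{m(L)}$ given $\tau$. Given $\tau$, it is independent of everything else.*

**Lemma 3.** $\ \mathbb E\|\theta_L\|_\alpha^\alpha\le4N\iota_{m(L)}+1.$

**Proof.** If $\|z\|\ge1/N$, some $0\le l\le\log N$ has $1/4<2^l\|z\|\le1/2$. When $|\xi|=2^l$ we have $1-\cos2\pi\xi z\ge1$, and this has probability at least $\|z\|^\alpha/2$. So for every $z\in\mathbb T$,
$$\mathbb E[1-\cos2\pi\xi z]\ge\tfrac12\big(\|z\|^\alpha-1/N\big).$$
Let $J,J'$ be independent jumps. Keeping only the case $J'=0$ gives, for every $\theta$,
$$1-|\varphi_J(\theta)|^2=\mathbb E\big[1-\cos2\pi\langle\theta,J-J'\rangle\big]\ge\frac{\|\theta\|_\alpha^\alpha-1}{4N}.$$
Now apply Lemma 1 given $\tau$, with $U=J_{m(L)}$ and $W=Y_{m(L)}$, and average over $\tau$. $\square$

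**Lemma 4.** *Let $u$ be an independent planted product whose profile has $|h|=L$. Then $\mathbb E[1-\cos2\pi\langle\theta_L,u\rangle]\ge1/32$.*

**Proof.** Write $m=m(L)$. Given $\tau$ and $y\in G$, let $b\in\{0,\dots,q-1\}^I$ represent $y$. Give $b$ to the algorithm in state $\sigma_T$, and test whether its output exceeds $\Delta^L/2$. We use this test to tell $y=Y_m$ from $y=Y_m+u$.

In both cases the input is independent of $\omega$, so the algorithm errs with probability at most $1/3$. The terms added to $A_0$ change each coordinate by at most $T+N^2+1\le2T$. So reduction modulo $q$ changes nothing, except with probability $4TN/q=0.01$.

Suppose it changes nothing. In the first case $b-a=Z_m$. By Markov's inequality, $DF_p(Z_m)\le100\kappa Dm\le\Delta^L/2$ except with probability $0.01$. In the second case $b-a=Z_m+u$. This vector has integer entries, so by (5),
$$F_p(Z_m+u)\ge|u|_H-m>\Delta^L/2$$
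except with probability $0.01$.

Thus $(\tau,u,Y_m)$ and $(\tau,u,Y_m+u)$ have total variation distance at least $1/3-0.04>1/4$. Their $\mathrm{hel}^2$ is therefore at least $1/32$. By (3), applied for each $\tau$ and $u$, it equals the stated expectation. $\square$

### 6.3 Relations Among the Slices

Write $\theta(u_1,\dots,u_j)$ for the tensor over $\mathbb T$ obtained by contracting the first $j$ indices of $\theta$ with the integer vectors $u_1,\dots,u_j$. The *slices* $\Theta_1,\dots,\Theta_n$ of a tensor $\Theta$ are obtained by fixing its first index. Put $\delta=1/(nN)$.

**Definition 2.** *A relation on a set $V\subseteq[n]$ is a nonzero $z\in\{0,\pm1\}^V$ with $\|\sum_{i\in V}z_i\Theta_i\|_\alpha\le\delta$. The tensor $\Theta$ is dependent if every set of $d$ indices has a relation.*

The next lemma is the only place where we use the memory limit *inside* a product.

**Lemma 5.** *Fix $L$, a profile $h$ and $j\in[k]$, and let $u$ be an independent planted product of profile $h$. Then $\theta_L(u_1,\dots,u_{j-1})$ is dependent except with probability $1/(256k)$.*

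**Proof.** Write $\theta=\theta_L$ and $m=m(L)$. We first show that the algorithm can predict the value of $\theta$ on a fresh test product.

A *context* $\chi=(t,\omega,\sigma)$ specifies a position, the random string, and the memory just before the $t$th test product. Let $\mathrm{next}(\chi,r)$ be the memory after then reading a test product $r$. With $r'$ a fresh test product, define
$$g(\chi,\theta,\sigma')=\mathbb E_{r'}\big[e(\theta(r'))\ \big|\ \mathrm{next}(\chi,r')=\sigma'\big],$$
$$\mathrm{err}(\chi,\theta,r)=\big|e(\theta(r))-g(\chi,\theta,\mathrm{next}(\chi,r))\big|^2\le4.$$

Let $\chi_t=(t,\omega,\sigma_{t-1})$. Given $\tau$, the characteristic function of $A_t$ is $g(\chi_t,\cdot,\sigma_t)$, and $\theta$ is independent of $r_t$. So Lemma 1 gives
$$\mathbb E\,\mathrm{err}(\chi_t,\theta,r_t)=\mathbb E\big[1-|g(\chi_t,\theta,\sigma_t)|^2\big]\le\mathsf I(A_t;Y_m\mid\tau).$$
By conditional independence and (6),
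$$\sum_{t=1}^T\mathsf I(A_t;Y_m\mid\tau)\le\mathsf I(A_1,\dots,A_T;Y_m\mid\tau)=\mathsf H(Y_m\mid\tau)-\mathsf H(A_0+Z_m\mid\tau)\le s,$$
where the sums of tensors are taken in $G$.

Next we replace $r_t$ by a fresh product. The variable $r_t$ is independent of $(\omega,A_0,r_1,\dots,r_{t-1})$, and that tuple determines $\chi_t$. By the chain rule,
$$\sum_t\mathsf I(r_t;\chi_t,\theta)\le\sum_t\mathsf I(r_t;\theta\mid\omega,A_0,r_1,\dots,r_{t-1})\le\mathsf H(\theta)\le N\ln q.$$
Let $\chi=\chi_t$ for a uniform $t\in[T]$, and let $r$ be a test product independent of $(\chi,\theta)$. The inequalities of Pinsker and Jensen give
$$\mathbb E\,\mathrm{err}(\chi,\theta,r)\le\zeta:=\frac sT+4\sqrt{\frac{N\ln q}{2T}}. \tag{8}$$

We now find the relations. Put $\delta'=\delta/(2^kN)$. Given $\chi$, $\theta$ and the vectors $u_i^\pm$ for $i<j$, call $v\in\{0,1\}^n$ *good* if $\mathrm{err}(\chi,\theta,r)\le\delta'^2$ for every product
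$$r=(u_1^{\pm},\dots,u_{j-1}^{\pm},\,v,\,\{c_{j+1}\},\dots,\{c_k\}). \tag{9}$$
Here the signs and the singletons range over all choices. For fixed signs, with $v$ and the singletons uniform, (9) is distributed as a test product conditioned on the choices $j$ and $h$. Those choices have probability $1/(kB^k)$. By (8), Markov's inequality and a union bound, a uniform $v$ fails to be good with probability at most $2^kN\cdot kB^k\zeta/\delta'^2$.

So at least half of all $v$ are good, except with twice that probability. The numbers $s$, $k$, $2^k$, $B^k$ and $1/\delta'$ are all $N^{O(1)}$. Hence a sufficiently large absolute $C_0$ makes this exceptional probability at most $1/(256k)$.

Suppose at least half of all $v$ are good, and let $V$ be any set of $d$ indices. Some setting of the bits outside $V$ leaves at least $2^{d-1}$ good vectors. For each of them, and for each choice of signs, record the memory reached from $\chi$ after the first $j$ factors of (9). The record has $2^{j-1}s<d-1$ bits. So two of these vectors, $v\ne v'$, have the same record.

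For every choice of signs and singletons, $v$ and $v'$ then lead to the same final memory, and so to the same prediction $g$. Both are good, so (1) gives
$$\big\|\theta(u_1^\pm,\dots,u_{j-1}^\pm,\,v-v',\,\{c_{j+1}\},\dots,\{c_k\})\big\|\le\delta'.$$
Expand each $u_i=u_i^+-u_i^-$ by multilinearity, and sum over the singletons. This gives $\|\theta(u_1,\dots,u_{j-1},v-v')\|_\alpha\le2^kN\delta'=\delta$. So $v-v'$ is a relation on $V$. $\square$

### 6.4 Each Scale Needs Its Own Mass

Order the slices of a tensor $\Theta$ by decreasing $\|\cdot\|_\alpha$, breaking ties by index. Put $\nu=1/(256k)$. A vector $v$ of scale $l$ is *quiet* for $\Theta$ if it vanishes on the slices of rank at most $\nu/(2\rho_l)$. It fails to be quiet with probability at most $\nu$.

**Lemma 6.** *If $\Theta$ is dependent, then*
$$\sum_{l=1}^B\frac1{\rho_l}\ \mathbb E_{v\text{ of scale }l}\Big[\mathbf 1\{v\text{ is quiet}\}\ \|\Theta(v)\|_\alpha^\alpha\Big]\le12\|\Theta\|_\alpha^\alpha+3n^2\delta.$$

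Without dependence, each of the $B$ terms could be of order $\|\Theta\|_\alpha^\alpha$.

**Proof.** Number the slices by rank, and let $\Lambda=\|\Theta\|_\alpha^\alpha$. Then $\|\Theta_i\|_\alpha^\alpha\le\Lambda/i$. Fix $l$, and write $\rho=\rho_l$ and $i_0=\Delta\nu/(2\rho)$. When $v$ is quiet, $\Theta(v)=\sum_iv_i\Theta_i$ involves only the *middle* slices, with $i_0/\Delta<i\le i_0$, and the *light* slices, with $i>i_0$.

Let $\Lambda_l$ be the sum of $\|\Theta_i\|_\alpha^\alpha$ over the middle slices. The middle ranges of different scales are disjoint, so $\sum_l\Lambda_l\le\Lambda$. Lift each entry of $\Theta$ to a real number of least absolute value. Given the support of $v$, its signs are independent and uniform. So (2) gives
$$\mathbb E\Big\|\sum_{\text{middle}}v_i\Theta_i\Big\|_\alpha^\alpha\le2\rho\Lambda_l.$$

Divide the light slices into blocks $2^bi_0<i\le2^{b+1}i_0$, for $b\ge0$. In one block, take a maximal set $V$ that has no relation. By dependence, $|V|<d$. By maximality, every slice of the block can be written as
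$$\Theta_i=\sum_{i'\in V}z_{ii'}\Theta_{i'}+E_i,\qquad z_{ii'}\in\{0,\pm1\},\quad\|E_i\|_\alpha\le\delta.$$
Apart from the errors $E_i$, the block contributes $X_b=\sum_{i'\in V}\big(\sum_iv_iz_{ii'}\big)\Theta_{i'}$. Each inner sum is an integer with second moment at most $2\rho\cdot2^{b+1}i_0$. Since $\alpha\le2$, Minkowski's inequality gives
$$\big(\mathbb E\|X_b\|_\alpha^\alpha\big)^{1/\alpha}\le d\,(2\rho\cdot2^{b+1}i_0)^{1/2}\Big(\frac\Lambda{2^bi_0}\Big)^{1/\alpha}=\sqrt2\,d\,(2\rho\Lambda)^{1/\alpha}(2^b\Delta\nu)^{-\beta}.$$
By the choice of $\Delta$, these bounds sum over $b$ to $(2\rho\Lambda)^{1/\alpha}/\log n\le(2\rho\Lambda)^{1/\alpha}/B$. The errors $E_i$ add at most $n\delta\le1$ to the norm.

Combine the three contributions, using Minkowski's inequality and $(x+y+z)^\alpha\le3(x^\alpha+y^\alpha+z^\alpha)$. This gives
$$\mathbb E\big[\mathbf 1\{v\text{ is quiet}\}\|\Theta(v)\|_\alpha^\alpha\big]\le6\rho\Lambda_l+6\rho\Lambda/B+3n\delta.$$
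Divide by $\rho$ and sum over $l$, using $\sum_l\rho_l^{-1}\le n$. $\square$

### 6.5 Proof of Theorem 2

Fix a character $\theta$. For a planted product, let $\mathcal G_j$ be the event that, for every $i\le j$, the tensor $\theta(u_1,\dots,u_{i-1})$ is dependent and $u_i$ is quiet for it. Put
$$\Phi_j=\sum_{h_1,\dots,h_j}\frac{\mathbb E\big[\mathbf 1_{\mathcal G_j}\|\theta(u_1,\dots,u_j)\|_\alpha^\alpha\big]}{\rho_{h_1}\cdots\rho_{h_j}},\qquad\Phi_0=\|\theta\|_\alpha^\alpha.$$
Condition on $u_1,\dots,u_{j-1}$ and apply Lemma 6. This gives
$$\Phi_j\le12\Phi_{j-1}+3n^2\delta\,n^{j-1}\le12\Phi_{j-1}+3.$$
Hence $\Phi_k\le12^k(\|\theta\|_\alpha^\alpha+1)$.

Now take $\theta=\theta_L$, and keep only the profiles with $|h|=L$. For these, $\prod_j\rho_{h_j}=\Delta^L/N$. By Lemma 3,
$$\sum_{|h|=L}\mathbb E\big[\mathbf 1_{\mathcal G_k}\|\langle\theta_L,u\rangle\|^\alpha\big]\le12^k\Delta^L\Big(4\iota_{m(L)}+\frac2N\Big). \tag{10}$$
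By Lemma 5 and the bound on quietness, $\mathcal G_k$ fails with probability at most $1/128$. By Lemma 4 and (1),
$$\frac1{32}\le20\,\mathbb E\big[\mathbf 1_{\mathcal G_k}\|\langle\theta_L,u\rangle\|^\alpha\big]+\frac2{128}.$$
So every term on the left of (10) is at least $1/1280$. Sum (10) over $L$, using (7) and $\sum_L\Delta^L\le N$. There are $B^k$ profiles in all, so we obtain (4).

Finally, $s\le\lambda^k$ and $\log n=k\lambda$ give $\log\Delta=O_p(k\log2\lambda)$. Put $x=\log n/\log\Delta$, so that $x=\Omega_p(\lambda/\log2\lambda)$. If $x\ge4$, then $B\ge x/2$, and (4) proves the theorem. If $x<4$, the theorem follows from $Ds\ge1$ when $c_p$ is small enough. The stream has $Nq+T=N^{O(1)}$ products, and the entries of $b$ are less than $q$. $\square$

### 6.6 Consequences

**Corollary 1.** *Consider one-pass comparison of two set streams of at most $N^{C'}$ products, where $C'$ is a sufficiently large constant. Fix $0<\epsilon<1$, and let $n$ be large.*

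1. *For fixed $k$, the space needed to estimate $|a-b|_H$ within $1\pm\epsilon$ is $\Omega((\log n/\log\log n)^k)$ and $O(\log^kn\,(\log\log n)^{k+1})$.*
2. *For fixed $\gamma>0$ and $k\le(\log n)^{1-\gamma}$, it is $(\log n)^{\Theta(k)}$.*
3. *For fixed $0\le p<2$ and $k\ge\log n$, a $D$-approximation of $F_p(a-b)$ in $s$ bits requires $Ds\ge n^{\Omega_p(1)}$.*

**Proof.** The vector $b$ can be presented as a stream of singletons, so the first two parts follow from Theorems 1 and 2. For the third, choose a constant $\lambda_0\ge1$ such that $c_p\lambda/\log2\lambda\ge2$ for all $\lambda\ge\lambda_0$. Apply Theorem 2 with $k_0=\lfloor(\log n)/\lambda_0\rfloor$ factors, and extend every product by $k-k_0$ fixed singletons. This gives $Ds\ge2^{k_0}$. $\square$

**Corollary 2.** *Fix $0\le p<2$, let $k\le\log n$, and put $\lambda=(\log n)/k$. Consider a random sketch $S=S_0(S_1\otimes\cdots\otimes S_k)$, where each of $S_0,\dots,S_k$ has at most $r$ rows and $w$-bit integer entries. Suppose that for every integer tensor $x$, some function of $S$ and $Sx$ is a $D$-approximation of $F_p(x)$ with probability at least $2/3$, the function being the same for all $x$. Then, for a constant $c'_p>0$,*
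$$D\,k^2r\,(w+\log nr)\ge(c'_p\lambda/\log2\lambda)^k.$$

**Proof.** Keep $Sa$, together with the vectors $S_ju_j$ for the current product. On the streams of Theorem 2, these are at most $(k+1)r$ integers of $O(k(w+\log nr))$ bits each. At the end, subtract $Sb$. Theorem 2 applies to this algorithm. $\square$

## 7 Concluding Remarks

For streams of single items, comparison is almost as cheap as distinct counting. For streams of $k$-fold products read in one pass, with $k$ fixed, each factor multiplies the cost of comparison by about $\log n$. By $k=\log n$ the cost is polynomial in $n$, while distinct counting and Euclidean distance remain polylogarithmic. The proof shows why the Euclidean norm escapes: in Lemma 6, many light slices cancel one another only because $\beta=1/\alpha-1/2$ is positive.

Some gaps remain. We have not found the exact power of $\log\log n$, and for $1<p<2$ we prove only the lower bound. The hard streams have length polynomial in the dimension $n^k$, and we do not know how much shorter they can be. Our argument also does not cover several passes.

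## References

[1] T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, and A. Zandieh, "Oblivious Sketching of High-Degree Polynomial Kernels," *Proc. SODA*, 2020.

[2] A. Andoni, K. Do Ba, P. Indyk, and D. Woodruff, "Efficient Sketches for Earth-Mover Distance, with Applications," *Proc. FOCS*, 2009.

[3] A. Andoni, T.S. Jayram, and M. Pătraşcu, "Lower Bounds for Edit Distance and Product Metrics via Poincaré-Type Inequalities," *Proc. SODA*, 2010.

[4] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming Algorithms via Precision Sampling," *Proc. FOCS*, 2011.

[5] A. Andoni, R. Krauthgamer, and I. Razenshteyn, "Sketching and Embedding Are Equivalent for Norms," *Proc. STOC*, 2015.

[6] Z. Bar-Yossef, T.S. Jayram, R. Kumar, and D. Sivakumar, "An Information Statistics Approach to Data Stream and Communication Complexity," *J. Computer and System Sciences*, vol. 68, 2004.

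[7] V. Braverman and R. Ostrovsky, "Measuring Independence of Datasets," *Proc. STOC*, 2010.

[8] G. Cormode, M. Datar, P. Indyk, and S. Muthukrishnan, "Comparing Data Streams Using Hamming Norms (How to Zero In)," *IEEE Trans. Knowledge and Data Eng.*, vol. 15, 2003.

[9] H. Dell, J. Lapinskas, and K. Meeks, "Nearly Optimal Independence Oracle Algorithms for Edge Estimation in Hypergraphs," *Proc. ICALP*, 2024.

[10] T. Cover and J. Thomas, *Elements of Information Theory*, second ed., Wiley, 2006.

[11] K. Hosseini, S. Lovett, and G. Yaroslavtsev, "Optimality of Linear Sketching under Modular Updates," *Proc. CCC*, 2019.

[12] P. Indyk, "Stable Distributions, Pseudorandom Generators, Embeddings and Data Stream Computation," *Proc. FOCS*, 2000.

[13] P. Indyk and A. McGregor, "Declaring Independence via the Sketching of Sketches," *Proc. SODA*, 2008.

[14] D. Kane, J. Nelson, and D. Woodruff, "An Optimal Algorithm for the Distinct Elements Problem," *Proc. PODS*, 2010.

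[15] Y. Li, H. Nguyen, and D. Woodruff, "Turnstile Streaming Algorithms Might as Well Be Linear Sketches," *Proc. STOC*, 2014.

[16] Y. Li, D. Woodruff, and T. Yasuda, "Exponentially Improved Dimensionality Reduction for $\ell_1$: Subspace Embeddings and Independence Testing," *Proc. COLT*, 2021.

[17] K. Meel, N.V. Vinodchandran, and S. Chakraborty, "Estimating the Size of Union of Sets in Streaming Models," *Proc. PODS*, 2021.

[18] W. Swartworth and D. Woodruff, "Fast Sampling Based Sketches for Tensors," arXiv:2406.06735, 2024.
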